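# Bounding Forward Operator Error by the Structure of One Residual: Textured Signals and Line Integrals in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Puthawala, Hauck and Osher proposed diagnosing an inaccurate forward operator through the *structure* of the residual, a seminorm built from the Earth Mover's Distance. We prove that the structure bounds the operator error. We consider compact, possibly infinite-dimensional families of smooth line integral operators in dimension at least three, with complete angular data, no conjugate points and no closed paths. The paths, the weights and the signal are all unknown, and there is one measurement.

Suppose the signal has texture up to frequency $\Lambda$, as most images with pixel width $1/\Lambda$ do. If a bounded reconstruction leaves a noiseless residual of structure $\delta$, then the operator error, modulo relabeling and rescaling of the signal, is at most $C_J(\Lambda^A\delta+\Lambda^{-J})$ for every $J$. With texture at all fine scales the bound becomes $C_\varepsilon\delta^{1-\varepsilon}$, and $\varepsilon$ cannot be removed. Rates for calibration from noisy data follow. In the plane, no Hölder bound of this generality holds for any bounded signal.

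## 2 Introduction

### 2.1 Motivation

A tomographic device records $b=Lu$, where $L$ integrates a signal $u$ along a family of paths. Refraction, attenuation and misalignment make $L$ uncertain. Without a known phantom, one can only reconstruct with a candidate operator $L'$ and inspect the residual.

Puthawala, Hauck and Osher [1] measured this residual with a transport seminorm, the structure. In their overdetermined experiments, the structure was smallest near the correct operator. Their theorems show that it is small on noise and persists on smooth functions.

The implication needed for a diagnosis was left open: *if the residual has small structure, must the operator be nearly correct?* The difficulty is that the reconstruction adapts to the wrong operator. Also, the paths and weights are functions of more variables than the data.

### 2.2 Prior Work

Total least squares [2] and Bayesian calibration [3] are general approaches to operator error. Transport misfits were introduced to seismic imaging in [4]. The size of transport distances under noise has since been studied in more detail [5, 6].

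The range of an overdetermined ray transform satisfies consistency equations. This goes back to John [7] and, in microlocal form, to Guillemin and Sternberg [8]. Consistency conditions have been used to estimate attenuation [9] and view angles [10]. For straight lines in the plane, Stefanov [11] proved local uniqueness and Hölder stability for an unknown attenuation and source, under genericity and non-trapping assumptions. See also [12]. For a known family of curves, generic stability of the signal is proved in [13].

Lassas, Saksala and Zhou [14] recover a generic metric from separately observed interior point sources. Helin, Lassas and Oksanen [15] superpose many known sources in one wave measurement, and [16] uses a white noise source. Finite-dimensional analytic models can be identified from finitely many random measurements [17].

### 2.3 Our contribution

For regular line integral operators in dimension at least three and textured signals, we bound the operator error by the structure of a single residual (Theorem 1).

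- The estimate is global. The candidate need not be close to the truth, and the family may be infinite-dimensional.
- It holds for every bounded reconstruction, whatever solver produced it.
- It needs texture only up to a finite frequency. It therefore covers pixel images and smooth signals, for which exact identification is false.

Theorem 2 gives convergence rates under noise, including one for the procedure of [1]. Theorem 3 shows that the exponent, the remainder term and the restriction on the dimension cannot be improved or removed.

## 3 Background

### 3.1 Inverse Problems

Write $n=d_x$. Fix closed boxes $X,X_1,X_2\subset\mathbb R^n$, each contained in the interior of the next. Signals live on $X$, reconstructions on $X_1$, and operators on $X_2$. Signals are real and are extended by zero.

The measurement space $Y$ is a closed connected Riemannian manifold of dimension $d_y$. The paths through a point are labeled by a closed connected manifold $S$ of dimension $k=d_y-n+1$, with a smooth positive probability density $d\omega$. Typically $S$ is the sphere of directions. That $S$ has no boundary is what we mean by complete angular data.

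**Definition 1 (Line integral operator).** A line integral operator (LIO) consists of smooth maps $\Gamma:X_2\times S\to Y$ and $w:X_2\times S\to(0,\infty)$, where $\Gamma$ is a submersion and each $\Gamma(x,\cdot)$ is an embedding. Its *columns* $K_x$ and its action on a measure $v$ are defined by
$$\int_Y\psi\,dK_x=\int_S\psi(\Gamma(x,\omega))\,w(x,\omega)\,d\omega,\qquad Lv=\int K_x\,dv(x).$$

The column $K_x$ is supported on $H_x=\Gamma(x,S)$. The *path* $P_y=\{x:y\in H_x\}$ is a closed subset of an embedded one-dimensional manifold. By the coarea formula, $Lu(y)$ is a positively weighted integral of $u$ along $P_y$. We write $N^*H_x$ for the conormal bundle of $H_x$.

**Definition 2 (Regular operator).** An LIO is *regular* if:

- **(R1)** the map $(x,y,\zeta)\mapsto(y,\zeta)$, defined for $x\in X_2$ and $(y,\zeta)\in N^*H_x\setminus0$, is an injective immersion into $T^*Y$;
- **(R2)** no path contains a closed curve.

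Condition (R1) is the Bolker condition. For geodesics it expresses the absence of conjugate points [18]. It forces $d_y\ge2n-2$, so the problem is overdetermined when $n\ge3$. Appendix B gives examples.

A *compact family* $\mathcal K$ is a set of regular LIOs that is compact in the $C^\infty$ topology of $(\Gamma,w)$. Objects belonging to a candidate $L'$ carry a prime.

### 3.2 Earth Mover's Distance

We write $\operatorname{EMD}$ for the Wasserstein distance $W_1$ on $Y$. The structure [1] of a signed measure is the EMD between its positive and negative parts after subtraction of the mean. By Kantorovich duality,
$$\operatorname{struc}[f]=\sup\Big\{\int\psi\,df:\ \operatorname{Lip}\psi\le1,\ \int_Y\psi\,dy=0\Big\}.$$

## 4 Applying EMD to operator error

### 4.1 Residual and operator correctness

Relabeling or rescaling the columns of $L$ can be absorbed into the unknown signal. No residual detects such a change, so we measure error modulo these operations.

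**Definition 3 (Operator error).** Let $\bar K_x$ be $K_x$ normalized to mass one. Set
$$\operatorname{err}(L,L')=\max_{x\in X}\ \min_{x'\in X_2}\operatorname{EMD}(\bar K_x,\bar K'_{x'}).$$

**Proposition 1 (Small error permits a small residual).** For $L,L'\in\mathcal K$ and $u\in L^1(X)$, there is a measure $v$ on $X_2$, of total variation at most $C\|u\|_1$, such that
$$\operatorname{struc}[Lu-L'v]\le C\|u\|_1\operatorname{err}(L,L').$$

Our subject is the reverse inequality. The proofs of Propositions 1–2 and Theorems 1–2 are in Appendix A.

### 4.2 Introduction to texture

Fix a smooth function $\chi$ supported in $[-\frac12,\frac12]^n$ and equal to one near zero. Let $\Omega=X\times[-1,1]^n$, with distances measured in the maximum norm.

**Definition 4 (Texture).** A signal $u$ is *$s$-textured at frequency $\Lambda$* if every point of $\Omega$ is within $r=\Lambda^{-1/4}$ of a point $(x_1,\xi_1)\in\Omega$ such that
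$$\Big|\int u(x)\,\chi\Big(\frac{x-x_1}{r}\Big)e^{i\Lambda x\cdot\xi_1}\,dx\Big|\ge\Lambda^{-s}.\tag{1}$$
It is *rough* if this holds for one $s$ and all sufficiently large dyadic $\Lambda$.

The exponent $s$ may be large, so the texture may be very faint.

**Proposition 2 (Texture is typical).** Let $\phi(x)=\prod_j\phi_1(x_j)$, where $\phi_1\ge0$ is bounded, is supported in $[0,1]$ and has positive integral. Let $u_0\in L^1(X)$ and $\alpha>0$, and let $U_i$ be independent random variables with densities at most one. For large $\Lambda$, the restriction to $X$ of
$$u_0+\alpha\sum_{i\in\mathbb Z^n}U_i\,\phi(\Lambda x-i)$$
is $s$-textured at frequency $\Lambda$ with probability at least $1-C\alpha^{-1}\Lambda^{3n/2-s}$.

Thus, among images with pixel width $\Delta x$ and values in $[0,1]$, all but a fraction $C\Delta x^{s-3n/2}$ are $s$-textured at frequency $1/\Delta x$.

For a second example, take $\phi$ smooth and $U_i$ uniform on $[0,1]$. Add one independent layer for each dyadic $\Lambda$, with $\alpha=\alpha_0\Lambda^{-p}$ and $p>0$. By the Borel–Cantelli lemma, the sum is almost surely rough with $s=p+2n$. Hence any signal becomes rough after a perturbation that is arbitrarily small in any prescribed $C^l$ norm.

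### 4.3 Theoretical Results

**Theorem 1 (Structure bounds operator error).** Let $n\ge3$, let $\mathcal K$ be a compact family, and let $s,M>0$. There are an exponent $A=A(s,n,d_y)$ and constants $C_J$, $J\ge1$, with the following property.

Let $u$ be $s$-textured at a frequency $\Lambda\ge1$, with $\|u\|_1\le M$. Then for all $L,L'\in\mathcal K$ and all signed measures $v$ on $X_1$ of total variation at most $M$,
$$\operatorname{err}(L,L')\le C_J\Big(\Lambda^A\operatorname{struc}[Lu-L'v]+\Lambda^{-J}\Big).\tag{2}$$
The constants do not depend on $u$ or $\Lambda$. If $u$ is rough, then for every $0<\varepsilon<1$,
$$\operatorname{err}(L,L')\le C_{\varepsilon,u}\operatorname{struc}[Lu-L'v]^{1-\varepsilon}.\tag{3}$$
For each integer $l\ge1$, both estimates also hold with the $H^{-l}(Y)$ norm in place of the structure, $A+l$ in place of $A$, and constants depending on $l$.

We next discretize the data. Partition $Y$ into finitely many cells of positive volume and diameter at most $\Delta y\le1$. Let $R$ denote averaging over cells. Write $\mathcal K=\{L_\theta\}$ and $L=L_{\hat\theta}$, and suppose we observe
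$$b=RLu+\eta.$$
The noise $\eta$ is constant on cells. Its values have mean zero and covariance matrix at most $\sigma^2I$. They need not be independent or identically distributed.

Let $\mathcal V$ be a bounded subset of $L^2(X_1)$ containing $u$. Minimizers below are assumed to exist and to be chosen measurably.

**Theorem 2 (Calibration from noisy data).** Under the hypotheses of Theorem 1, set $\mathcal E(t)=C_J(\Lambda^At+\Lambda^{-J})$. If $u$ is rough, one may instead set $\mathcal E(t)=C_\varepsilon t^{1-\varepsilon}$. The following hold with constants independent of $\sigma$ and $\Delta y$.

1. Let $\tilde u_\theta\in\mathcal V$ be arbitrary reconstructions, with residuals $r_\theta=b-RL_\theta\tilde u_\theta$. Simultaneously for all $\theta$,
$$\operatorname{err}(L,L_\theta)\le\mathcal E\big(\operatorname{struc}[r_\theta]+\operatorname{struc}[\eta]+\Delta y\big).$$
Moreover, $\mathbb E\operatorname{struc}[\eta]\le C\sigma\Delta y$.

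2. If $(\theta^*,v^*)$ minimizes $\operatorname{struc}[b-RL_\theta v]$ over $\theta$ and $v\in\mathcal V$, then
$$\mathbb E\operatorname{err}(L,L_{\theta^*})\le\mathcal E\big((1+\sigma)\Delta y\big).$$

3. Let $\Phi\ge0$ be any regularizer. If $\tilde u_\theta$ minimizes $\|b-RL_\theta v\|_2^2+\Phi(v)$ over $\mathcal V$, and $\theta^*$ minimizes $\operatorname{struc}[r_\theta]$, then
$$\mathbb E\operatorname{err}(L,L_{\theta^*})\le\mathcal E\Big((1+\sigma)\Delta y+\sqrt{\sigma\Delta y+\Phi(u)}\Big).$$

4. Suppose instead that $b=Lu+\sigma\dot W$, where $\dot W$ is Gaussian white noise on $Y$, and that $u$ is rough. Joint minimization of $\|b-L_\theta v\|_{H^{-l}}$, for an integer $l>d_y/2$, gives
$$\mathbb E\operatorname{err}(L,L_{\theta^*})\le C_\varepsilon\sigma^{1-\varepsilon}.$$

Part 3 is the procedure of [1], with a bound imposed on the reconstructions. It includes total variation regularization. Part 4 comes arbitrarily close to the parametric rate $\sigma$, although both the operator and the signal may range over infinite-dimensional sets.

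**Theorem 3 (Limits of the estimate).** Let $u\in L^\infty(X)$, and let $L_0$ be the X-ray transform.

1. If $n\ge3$, there are regular $L_j\to L_0$ with $\operatorname{err}(L_j,L_0)>0$ and
$$\operatorname{struc}[L_ju-L_0u]=o(\operatorname{err}(L_j,L_0)).$$

2. If $u$ is smooth on some ball in $X$, then arbitrarily near any regular $L$ there is a regular $L'$ with $L'u=Lu$ and $\operatorname{err}(L,L')>0$.

3. If $n=d_y=2$ and lines are unoriented, there are regular $L_j\to L_0$ and a bounded sequence $v_j\in L^2(X_1)$ such that $\operatorname{err}(L_j,L_0)>0$ and
$$\operatorname{struc}[L_ju-L_0v_j]=O\big(\operatorname{err}(L_j,L_0)^p\big)\quad\text{for every }p.$$

Convergence here is in $C^\infty$, so each sequence together with its limit is a compact family. Thus $\varepsilon$ cannot be removed from (3), the remainder cannot be removed from (2), and Theorem 1 is false in the plane.

### 4.4 Comparison with prior work

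The results of [1] describe the structure of a given function. Theorem 1 supplies a lower bound that survives minimization over the reconstruction.

The paths are known in [11–13], and the estimate in [11] is local. The data in [14] are essentially the individual sets $H_x$, whereas we observe one unknown superposition of the columns. The source in [15] is designed and known. We know of no published stability estimate for a general unknown family of paths and weights with an unknown signal.

Two ingredients of our proof are classical: annihilators of the range, and the pseudodifferential nature of normal operators under (R1) [7, 8]. We prove the uniform versions that we need. We then show that an annihilator which is small on one textured signal is small on every column. Finally, we show that its first two symbols locate each column to the same accuracy, up to a fixed power of $\Lambda$.

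## 5 Counterexamples

The following constructions prove Theorem 3. For the X-ray transform, $w=1$, and every column gives the uniform distribution to the direction $\omega$. The direction is a Lipschitz function on the set of lines meeting $X_2$.

### 5.1 Example 1

Fix $x^0\in X$, and give $L_j$ the weight $1+e^{-j}\cos(j(x_1-x_1^0))\,\omega_1$. Testing the column at $x^0$ against $\omega_1$ gives $\operatorname{err}(L_j,L_0)\ge ce^{-j}$.

As $\psi$ ranges over mean-zero 1-Lipschitz functions, the functions $x\mapsto\int\psi(\Gamma(x,\omega))\omega_1\,d\omega$ form a precompact subset of $C(X)$. The Riemann–Lebesgue lemma therefore gives $\operatorname{struc}[L_ju-L_0u]=o(e^{-j})$.

### 5.2 Example 2

After shrinking the ball, either $u$ vanishes on it or $u$ has no zero there. We keep $\Gamma$ and change $w$ only on the product of this ball with a small disc in $S$.

In the first case, any small nonzero change preserves $Lu$. In the second case, set
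$$w'=w+t\,u^{-1}\operatorname{div}V,$$
where $t\ne0$ is small, and $V$ is a vector field supported in that product, tangent to the fibers of $\Gamma$, with $\operatorname{div}V\not\equiv0$. Since $V(\psi\circ\Gamma)=0$, integration by parts gives $L'u=Lu$.

For some $x$, the ratio $w'/w$ is not constant in $\omega$. By (R1), different points have different sets $H_x$. Hence $\operatorname{err}(L,L')>0$.

### 5.3 Example 3

We use a counting argument in the spirit of Mandache [19]. Here $Y=\mathbb{RP}^2$, and $\omega\in\mathbb R/\pi\mathbb Z$ is the angle of the normal to a line. For an integer $D$, consider the functions
$$a(x,\omega)=\sum_{l=1}^Da_l(x)\cos 2l\omega,$$
where the $a_l$ are real trigonometric polynomials with period cell $X$ and degree at most $D$ in each variable. This space has dimension greater than $D^3$. Let $L_a$ have weight $1+a$.

Let $T_l$ be the Fourier multiplier $\cos(2l\arg\xi)$. It is a contraction on $L^2$. Away from zero its kernel is $(-1)^l\,l\cos(2l\arg x)/(\pi|x|^2)$. Choose a cutoff $\vartheta$ supported in $X_1$ and equal to one near $X$, and set
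$$v_a=\vartheta\sum_lT_l(a_lu),\qquad h_a=(1-\vartheta)\sum_lT_l(a_lu),\qquad f_a=(L_a-L_0)u-L_0v_a.$$
If $\|a\|_\infty=1$, then
$$\|v_a\|_2\le CD,\qquad|\partial^\alpha h_a(x)|\le C_\alpha D^{2+|\alpha|}(1+|x|)^{-2-|\alpha|}.$$

By the projection-slice theorem, $f_a$ is the Radon transform of $h_a$, up to a fixed smooth density factor. By its definition, $f_a$ is supported on the lines meeting $X_1$. Differentiating under the integral therefore gives $\|f_a\|_{C^i(Y)}\le C_iD^{2+i}$.

The map $a\mapsto f_a$ is linear. We can thus choose $\|a\|_\infty=1$ so that $f_a$ is orthogonal to the first $\lfloor D^{5/2}\rfloor$ Laplace eigenfunctions of $Y$. Weyl's law then gives
$$\|f_a\|_2\le C_iD^{-5i/4}D^{2+i}\quad\text{for every }i.\tag{4}$$

Choose $x\in X$ at which $\max_\omega|a(x,\omega)|=1$. By Bernstein's inequality, $a(x,\cdot)$ has Lipschitz constant at most $2D$, and so $\int a(x,\omega)^2d\omega\ge c/D$. Using it as a test function shows that
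$$\operatorname{err}(L_{ta},L_0)\ge ctD^{-2},\qquad0<t<1.$$
On the other hand, $L_{ta}u-L_0(u+tv_a)=tf_a$.

By (4), we can choose $D_j\to\infty$ and corresponding $a_j$ with $\|f_{a_j}\|_2\le D_j^{-j^2}$. Take $t_j=D_j^{-j}$. Then $t_ja_j\to0$ in $C^\infty$, and $v_j=u+t_jv_{a_j}$ is bounded in $L^2$. The error is at least $cD_j^{-j-2}$, while the structure is at most $CD_j^{-j^2}$. This completes the proof of Theorem 3. ∎

## 6 Conclusion

For compact families of regular line integral operators in dimension at least three, the structure of one residual of a textured signal bounds the operator error. For most pixel images, refining the detector drives the calibration error below any fixed power of the pixel width, up to a constant.

The constants are not explicit, and we give no efficient algorithm for the nonconvex minimization over operators. Limited-angle data and conjugate points are not treated. The planar experiments of [1] use families with one or two parameters and lie outside Theorem 1. Theorem 3 shows that a planar theory needs additional assumptions.

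## Appendix A Proofs

### A.1 Proofs of the propositions

**Proof of Proposition 1.** Choose a measurable minimizer $x'(x)$ in Definition 3. Let $v$ be the image under $x'(\cdot)$ of the measure $u(x)K_x(Y)/K'_{x'(x)}(Y)\,dx$. Then
$$Lu-L'v=\int u(x)K_x(Y)\big(\bar K_x-\bar K'_{x'(x)}\big)\,dx.$$
The masses of the columns are bounded above and below, so the triangle inequality finishes the proof. ∎

**Proof of Proposition 2.** Choose $O(\Lambda^{n/2})$ points $(x_1,\xi_1)$ that are $r$-dense in $\Omega$ and whose windows are supported in $X$. For large $\Lambda$, each window equals one on the support of some $\phi(\Lambda x-i)$.

For $|\xi|\le1$ we have $|\int\phi_1(t)e^{it\xi}dt|\ge\cos(\frac12)\int\phi_1$. Hence the coefficient of this $U_i$ in (1) has modulus at least $c\alpha\Lambda^{-n}$. Conditionally on the other variables, (1) fails with probability at most $C\alpha^{-1}\Lambda^{n-s}$. Now take a union bound. ∎

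### A.2 Conventions

Put $\delta=\operatorname{struc}[Lu-L'v]$. A smooth function is called *bounded* if each of its derivatives is bounded independently of $L,L',u,v,\Lambda$ and the points under consideration.

We write $f\prec\delta$ if there is an exponent $A$, depending only on $s,n,d_y$, such that
$$\sup|f|\le C_J(\Lambda^A\delta+\Lambda^{-J})\quad\text{for every }J.$$
On a box in $\mathbb R^d$, for $0<h\le1$ and $j<l$, we have
$$h^j\|f\|_{C^j}\le C\big(\|f\|_\infty+h^l\|f\|_{C^l}\big),\qquad\|f\|_\infty\le C\big(h^{-d/2}\|f\|_2+h^l\|f\|_{C^l}\big).\tag{5}$$
Both inequalities follow by comparing $f$ with its Taylor polynomial on a cube of side comparable to $h$. Taking $h=1/\Lambda$ shows that if $f$ is bounded and $f\prec\delta$, then $\nabla f\prec\delta$ and $\nabla^2f\prec\delta$.

Fix a box $X_*$ with $X_1\subset\operatorname{int}X_*$ and $X_*\subset\operatorname{int}X_2$. Fix a cutoff $\vartheta$ equal to one on $X_*$ and supported in $\operatorname{int}X_2$. Set
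$$\Sigma'(E)=\bigcup_{x'\in E}N^*H'_{x'}\setminus0,\qquad\Sigma'=\Sigma'(X_2).$$
By (R1), $\Sigma'$ is an embedded conic submanifold, with corners over $\partial X_2$. Since $\mathcal K$ is compact, the rank conditions and tubular neighborhoods used below are uniform.

**Patches.** Fix a small $\tau>0$. We use charts $Q=(-2\tau,2\tau)^{d_y}$, with coordinates $y=(z,z_\perp)\in\mathbb R^k\times\mathbb R^{n-1}$ and dual coordinates $\zeta=(\mu,\nu)$.

We say that $H_x$ has a *patch* in $Q$ if $H_x\cap Q$ is a graph $z_\perp=g(z)$ over $(-2\tau,2\tau)^k$, with $|g|\le\tau/2$ and $|\nabla g|\le1/2$. The patch is the part with $|z|_\infty\le\tau$. On the graph, $K_x=m(z)\,dz$, where $g$ and $\log m$ are bounded.

Take normal coordinates adapted to the tangent spaces, and use the compactness of $\mathcal K\times X\times S$. This gives finitely many charts such that every $H_x$ is covered by the parts $|z|_\infty<\tau/2$ of its patches.

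We choose $\tau$ small compared with the uniform tubular radius of the sets $H'_{x'}$. If $H'_{x'}$ passes close to a point of a patch with nearly the same tangent space, then $H'_{x'}\cap Q$ is also a single graph $z_\perp=g'(z,x')$, with $|g'|\le\tau$ and $|\partial_zg'|\le1$.

In each chart, fix a cutoff $\kappa(y,\zeta)$ with compact support in $Q\times(\mathbb R^{d_y}\setminus0)$ that equals one near $\{|y|_\infty\le\tau,\ 1\le|\zeta|\le2\}$. Fix also a compact neighborhood $\mathcal B\subset Q\times(\mathbb R^{d_y}\setminus0)$ of its support.

### A.3 Three lemmas

**Lemma 1 (Test functions that annihilate the candidate).** Let $q_0(y,\zeta)$ be bounded and supported in $\operatorname{supp}\kappa$. There are bounded functions $q_1,q_2,\dots$, supported in $\mathcal B$ and independent of $\lambda$, such that
$$\psi_\zeta(y)=e^{i\lambda y\cdot\zeta}\sum_{j<J}(i/\lambda)^jq_j(y,\zeta)\tag{6}$$
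satisfies $|\int\psi_\zeta\,dK'_x|\le C_J\lambda^{-J}$ for every $x\in X_*$ for which $q_0$ vanishes on $N^*H'_x$.

*Proof.* Work in the variables $(x,\omega,\zeta)$. Put $\varphi=\Gamma'(x,\omega)\cdot\zeta$ and $\mathcal C=\{d_\omega\varphi=0\}$. Let $\pi$ be the orthogonal projection of $\zeta$ onto $\ker(\partial_\omega\Gamma')^T$.

Since $\partial_\omega\Gamma'$ is injective, $\zeta-\pi\zeta$ is a smooth linear function of $d_\omega\varphi$. Integrating $\partial_\zeta a$ along the segment from $\pi\zeta$ to $\zeta$ therefore gives, for any smooth $a$,
$$a-a\circ\pi=V[a]\varphi,$$
where $V[a]$ is a vector field on $S$. If $a$ vanishes near a point of $\mathcal C$, then so does $V[a]$.

Define inductively
$$a_0=q_0(\Gamma',\zeta)w',\qquad a_{j+1}=q_{j+1}(\Gamma',\zeta)w'+\operatorname{div}_\omega V[a_j],$$
where $q_{j+1}$ is chosen so that
$$q_{j+1}(\Gamma',\zeta)=-\vartheta(x)\operatorname{div}_\omega V[a_j]/w'\quad\text{on }\mathcal C.$$
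This is possible because (R1) embeds $\mathcal C\cap\{\zeta\neq0\}$ in $T^*Y$. The prescribed values are supported in the union of the supports of $q_0,\dots,q_j$. We can therefore extend them with an arbitrarily small enlargement of support at each step, staying inside $\mathcal B$. The fields $V[a_j]$ vanish when $\Gamma'$ is outside a compact subset of $Q$, so they extend by zero to $S$.

For $x$ as in the statement, every $a_j$ vanishes on $\mathcal C$, so $a_j=V[a_j]\varphi$. Integration by parts gives
$$\int e^{i\lambda\varphi}a_j\,d\omega=\frac i\lambda\int e^{i\lambda\varphi}\operatorname{div}_\omega V[a_j]\,d\omega.$$
The sum telescopes to
$$\int\psi_\zeta\,dK'_x=(i/\lambda)^J\int e^{i\lambda\varphi}\operatorname{div}_\omega V[a_{J-1}]\,d\omega.$$
Only $\zeta$ in a fixed compact set matters, so the bound follows. ∎

Fix $c_0>0$ such that $2c_0|(\partial_x\Gamma)^T\zeta|_\infty\le1/2$ whenever $(\Gamma,\zeta)\in\mathcal B$.

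**Lemma 2 (One textured signal tests every column).** Let $q$ be bounded and supported in $\mathcal B$, and let $\lambda\in[c_0\Lambda,2c_0\Lambda]$. Set
$$G(x,\zeta)=\vartheta(x)\int e^{i\lambda y\cdot\zeta}q(y,\zeta)\,dK_x(y),\qquad G_u(\zeta)=\int u(x)G(x,\zeta)\,dx.$$
Then, for $u$ as in Theorem 1,
$$\max_{x\in X}\|G(x,\cdot)\|_2\le C_J\big(\Lambda^{s+n}\|G_u\|_2+\Lambda^{-J}\big).$$

*Proof.* We may assume that $\Lambda$ is large, depending on $J$. Let $P$ be the operator with kernel $P(x,\bar x)=\int\overline{G(x,\zeta)}\,G(\bar x,\zeta)\,d\zeta$. Its symbol is
$$p(x,\xi)=\int P(x,\bar x)e^{i\Lambda(\bar x-x)\cdot\xi}\,d\bar x.$$

*Step 1: the symbol is bounded.* Put $t=\lambda/\Lambda$. Then $p=\int e^{i\Lambda\Psi}a\,d\bar x\,d\omega\,d\bar\omega\,d\zeta$, where $a$ is bounded and compactly supported, and
$$\Psi=t\big(\Gamma(\bar x,\bar\omega)-\Gamma(x,\omega)\big)\cdot\zeta+(\bar x-x)\cdot\xi.$$

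Consider $F=(\partial_\zeta\Psi,d_\omega\Psi,d_{\bar\omega}\Psi)$. By the injectivity in (R1), its zero set is
$$Z=\{(\bar x,\bar\omega)=(x,\omega),\ (\partial_\omega\Gamma)^T\zeta=0\}.$$
By the immersion property in (R1), $\ker dF=TZ$ along $Z$. Locally, therefore, some components of $F$ are defining coordinates for $Z$. By Taylor's formula and a partition of unity, every smooth function vanishing on $Z$ is, near the support of $a$, a smooth linear combination of the components of $F$.

This applies to $\partial_\xi\Psi=\bar x-x$ and to
$$\partial_x\Psi+\partial_{\bar x}\Psi=t\big(\partial_x\Gamma(\bar x,\bar\omega)-\partial_x\Gamma(x,\omega)\big)^T\zeta.$$
Thus each first derivative of $\Psi$ in $(x,\xi)$ equals $V\Psi$, where $V$ is a bounded vector field in the integration variables, independent of $\xi$.

After integration by parts, differentiating $p$ replaces $a$ by $\partial a-\operatorname{div}(aV)$, with no factor of $\Lambda$. By induction, $p$ is bounded on $\mathbb R^{2n}$.

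For $|\xi|_\infty\ge1$ we have $|\partial_{\bar x}\Psi|_\infty\ge|\xi|_\infty/2$. Integration by parts in $\bar x$ gives $|p|\le C_l(\Lambda|\xi|)^{-l}$ there. Put $J'=2J+n$. Fourier inversion yields
$$\|G(x,\cdot)\|_2^2=\Big(\frac\Lambda{2\pi}\Big)^n\int p(x,\xi)\,d\xi\le C\Lambda^n\Big(\max_{|\xi|_\infty\le1}|p(x,\xi)|+\Lambda^{-J'}\Big).\tag{7}$$

*Step 2: the symbol varies slowly near its maximum.* Let $\rho=\max_\Omega|p|$, attained at $(x_0,\xi_0)$. If $\rho\le\Lambda^{-J'}$, then (7) proves the lemma. Assume that $\rho>\Lambda^{-J'}$.

Apply (5) with $h=\Lambda^{-1/(8j)}$ and $l$ large. On $\Omega$ this gives
$$|\partial^\alpha p|\le C_\alpha\rho\Lambda^{1/8}.\tag{8}$$
Recall that $r=\Lambda^{-1/4}$. Taylor's formula, with remainder $O(r^{4J'})=O(\rho)$, extends (8) to the $2r$-neighborhood of $\Omega$. Since $r\Lambda^{1/8}\to0$, we have $|p|\le2\rho$ on this neighborhood, and $|p|\ge\rho/2$ within $2r$ of $(x_0,\xi_0)$.

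*Step 3: inversion on one wave packet.* Choose $(x_1,\xi_1)$ within $r$ of $(x_0,\xi_0)$ satisfying (1). Put $\chi_1(x)=\chi((x-x_1)/r)$. Call $f$ *admissible* if it is supported in $\operatorname{supp}\chi_1$ and $|\partial^\alpha f|\le C_\alpha r^{-|\alpha|}$ for all $\alpha$.

For such $f$ we have $\int|\xi|^l|\hat f(\xi)|\,d\xi\le C_lr^{-l}$. Inserting the Fourier representation of $f$ and expanding $p$ about $\xi_1$ gives, uniformly in $x$,
$$e^{-i\Lambda x\cdot\xi_1}P\big(e^{i\Lambda x\cdot\xi_1}f\big)=p(x,\xi_1)(f+Ef)+O(\Lambda^{-3l/4}),$$
where
$$Ef=\sum_{1\le|\alpha|<l}\frac{\partial_\xi^\alpha p(x,\xi_1)}{\alpha!\,p(x,\xi_1)}\,(i\Lambda)^{-|\alpha|}\partial^\alpha f.$$

By Step 2, the function $f_0=\rho\chi_1/p(\cdot,\xi_1)$ is admissible, and $\Lambda^{5/8}E$ maps admissible functions to admissible functions. Hence $f=\sum_{j<l}(-E)^jf_0$ is admissible and
$$P\big(e^{i\Lambda x\cdot\xi_1}f\big)=\rho\,\chi_1e^{i\Lambda x\cdot\xi_1}+O(\Lambda^{-5l/8}).$$

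Integrate against $u$, with $5l/8>J'+s$. By (1), the right side has modulus at least $\rho\Lambda^{-s}/2$. By Cauchy–Schwarz and (7), the left side has modulus at most
$$\|G_u\|_2\,\|f\|_1\max_{\bar x\in\operatorname{supp}f}\|G(\bar x,\cdot)\|_2\le C\|G_u\|_2(\Lambda^n\rho)^{1/2}.$$
Thus $\rho^{1/2}\le C\Lambda^{s+n/2}\|G_u\|_2$. Substitution in (7) finishes the proof. ∎

**Lemma 3 (Two local equations).** Let $q_0,q_1$ be as in Lemma 1. There is a smooth function $F$, determined by $q_0,q_1$ and bounded on compact sets, with the following properties. For a graph $g$ with density $m$, and for $|z_0|_\infty\le\tau$ and $|\nu|=1$, put
$$\mathfrak p=\big(z_0,g(z_0),-\nabla g(z_0)^T\nu,\nu\big),\qquad\gamma_0=q_0(\mathfrak p),$$
$$\gamma_1=\partial_\mu q_0(\mathfrak p)\cdot\nabla\log m(z_0)+F\big(z_0,\nu,g(z_0),\nabla g(z_0),\nabla^2g(z_0)\big).$$

1. If $q_0$ vanishes on $\Sigma'(X_1)$, then $\gamma_0,\gamma_1\prec\delta$ for every column $K_x$, $x\in X$, with a patch in $Q$.
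2. If $x'\in X_*$, the set $H'_{x'}\cap Q$ is a graph, and $q_0$ vanishes on $N^*H'_{x'}$, then $\gamma_1=0$ for the column $K'_{x'}$.

*Proof.* With $\psi_\zeta$ from (6), set $G(\zeta)=\int\psi_\zeta(z,g(z))\,m(z)\,dz$ and
$$I(\lambda)=\Big(\frac\lambda{2\pi}\Big)^k\int e^{-i\lambda(z_0\cdot\mu+g(z_0)\cdot\nu)}G(\mu,\nu)\,d\mu.$$
Write $(g(z)-g(z_0))\cdot\nu=(z-z_0)\cdot h(z)$, where
$$h(z)=\int_0^1\nabla g(z_0+t(z-z_0))^T\nu\,dt.$$
Replacing $\mu$ by $\mu-h(z)$ reduces the phase to $(z-z_0)\cdot\mu$.

For bounded amplitudes $a$ with fixed compact support, the stationary phase formula [20, §7.7] states that
$$\Big(\frac\lambda{2\pi}\Big)^k\iint e^{i\lambda(z-z_0)\cdot\mu}a\,dz\,d\mu=\sum_{j<J}\frac{(i/\lambda)^j}{j!}(\partial_z\cdot\partial_\mu)^ja(z_0,0)+O(\lambda^{-J}).$$
Consequently,
$$I(\lambda)=m(z_0)\sum_{j<J}(i/\lambda)^j\gamma_j+O(\lambda^{-J}),\tag{9}$$
with coefficients independent of $\lambda$. Here $\gamma_0=q_0(\mathfrak p)$ and
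$$m(z_0)\gamma_1=m(z_0)q_1(\mathfrak p)+\partial_z\cdot\partial_\mu\big[q_0(z,g(z),\mu-h(z),\nu)\,m(z)\big]\Big|_{(z_0,0)}.$$
The product rule gives the stated form of $\gamma_1$.

In case 2, Lemma 1 gives $I(\lambda)=O(\lambda^{k-J})$. Take $J\ge k+2$ and let $\lambda\to\infty$ in (9). This gives $\gamma_0=\gamma_1=0$.

In case 1, take $\lambda\in[c_0\Lambda,2c_0\Lambda]$. The function $\psi_\zeta$ has Lipschitz constant $O(\Lambda)$. Its mean is $O(\Lambda^{-J})$, because $\zeta$ stays away from zero. Using Lemma 1,
$$\Big|\int\psi_\zeta\,d(Lu)\Big|\le\Big|\int\psi_\zeta\,d(Lu-L'v)\Big|+\Big|\int\psi_\zeta\,d(L'v)\Big|\le C_J(\Lambda\delta+\Lambda^{-J}).\tag{10}$$
Lemma 2 now gives $\|G\|_2\le C_J\Lambda^{s+n}(\Lambda\delta+\Lambda^{-J})$. Also $\|G\|_{C^l}\le C\Lambda^l$. The second inequality in (5), at scale $\Lambda^{-2}$, therefore yields
$$|I(\lambda)|\le C_J\Lambda^{k+d_y+s+n}(\Lambda\delta+\Lambda^{-J}).$$

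Evaluate (9) at $J$ equally spaced values of $\lambda/\Lambda$ in $[c_0,2c_0]$. This is a fixed invertible Vandermonde system for the numbers $\Lambda^{-j}\gamma_j$. Hence $|\gamma_0|+\Lambda^{-1}|\gamma_1|$ obeys the same bound as $I(\lambda)$. Since $\gamma_0$ and $\gamma_1$ do not depend on $J\ge2$, this proves the claim. ∎

### A.4 Proof of Theorem 1

Fix $x\in X$. We may assume that $\Lambda$ is large and $\Lambda^A\delta$ is small, where $A$ is the largest of the finitely many exponents arising below. Otherwise (2) follows from $\operatorname{err}\le\operatorname{diam}Y$. Each quantity shown to be $\prec\delta$ may therefore be assumed small.

**Step 1: conormals of $H_x$ are close to $\Sigma'$.** The projection $\Sigma'\to Y$ is a submersion. Hence, on a uniform conic neighborhood $W$ of $\Sigma'(X_*)$, the point $\Pi(y,\zeta)$ of the fiber $\Sigma'_y$ nearest to $\zeta$ is unique and depends smoothly on $(y,\zeta)$.

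This point is conormal to $H'_\beta$ for exactly one $\beta=\beta(y,\zeta)\in P'_y$. The map $\beta$ is smooth, and
$$\beta(y,t\zeta)=\beta(y,\zeta)\quad\text{for all }t\ne0.$$

Choose a thinner conic neighborhood $W_0$ of $\Sigma'(X_1)$ on which $\beta\in X_*$. Choose cutoffs $\kappa_0,\kappa_1$, homogeneous of degree zero, such that:

- $\kappa_0=1$ on $\Sigma'(X_1)$, and $\kappa_0$ is supported in $W_0$;
- $\kappa_1=1$ near $W_0\cup\Sigma'(X_*)$, and $\kappa_1$ is supported in $W$.

Apply Lemma 3 to $q_0=\kappa(1-\kappa_0)$. The estimate on $\gamma_0$ shows that $N^*H_x\setminus0\subset W_0$. Next apply it to
$$q_0=\kappa\kappa_1\,T\cdot\big(\zeta-\Pi(y,\zeta)\big),\qquad T\in\mathbb R^{d_y},\ |T|\le2.\tag{11}$$
These functions vanish on all of $\Sigma'$. We obtain
$$\zeta-\Pi(y,\zeta)\prec\delta\quad\text{for unit covectors }(y,\zeta)\in N^*H_x.\tag{12}$$

**Step 2: one candidate matches the whole tangent space.** Fix $y\in H_x$. The space $N_y^*H_x$ has dimension $n-1\ge2$. Take any two-dimensional subspace, and parameterize its unit circle by angle as $\zeta(t)$.

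The map $t\mapsto\beta(y,\zeta(t))$ is continuous and $\pi$-periodic. Its image is a compact connected subset of $P'_y$, so by (R2) it is an arc or a point. We may thus regard the map as a real-valued function $f$.

The difference $f(t+\pi/2)-f(t)$ changes sign when $t$ increases by $\pi/2$, so it has a zero. Hence two orthonormal covectors in the plane have the same value $\beta_0$ of $\beta$.

By (12), both are within distance $\prec\delta$ of the linear space $N_y^*H'_{\beta_0}$. The same is then true of every unit covector in the plane. Since $\beta$ is Lipschitz and equals $\beta_0$ on that space, its oscillation on the circle is $\prec\delta$.

Any two covectors lie in a common plane. Therefore $\beta(y,\cdot)$ has oscillation $\prec\delta$ on $N_y^*H_x\setminus0$. The space $N_y^*H'_{x'}$ is a Lipschitz function of $x'\in P'_y$. Using (12) again, we conclude that
$$\angle\big(T_yH_x,\ T_yH'_{\beta(y,\zeta)}\big)\prec\delta\quad\text{for all }\zeta\in N_y^*H_x\setminus0.\tag{13}$$

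**Step 3: the matching point is nearly independent of $y$.** In a patch, fix a unit vector $\nu_0$ and put
$$x'(z)=\beta\big((z,g(z)),(-\nabla g(z)^T\nu_0,\nu_0)\big).$$
This is a bounded smooth function. By (13),
$$g(z)=g'(z,x'(z)),\qquad\nabla g(z)=\partial_zg'(z,x'(z))+E(z),\qquad E\prec\delta.\tag{14}$$
By (5), also $\nabla E\prec\delta$.

At $(z,x'(z))$, let $e$ be a unit vector spanning $\ker\partial_{x'}g'$. Let $B=(e\cdot\partial_{x'})\partial_zg'$, an $(n-1)\times k$ matrix. Appendix B shows that $\partial_{x'}g'$ has rank $n-1$ and that
$$|B^T\nu|\ge c|\nu|.\tag{15}$$

Differentiating the first identity in (14) gives $\partial_{x'}g'\,\nabla x'=E$. Hence $\partial_ix'-t_ie\prec\delta$, where $t_i=e\cdot\partial_ix'$.

Now differentiate the second identity and use the symmetry of second derivatives. With $B_i$ denoting the columns of $B$, this gives
$$t_jB_i-t_iB_j\prec\delta.$$
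Since $n-1\ge2$, there is a unit vector $\nu$ perpendicular to $Bt$. Then $B^T\nu\perp t$, so
$$|t|\,|B^T\nu|=|t\wedge B^T\nu|\prec\delta.$$
By (15), $\nabla x'\prec\delta$.

The connected set $H_x$ is covered by the interiors of a bounded number of patches. Together with Step 2, this shows that $\beta$ has oscillation $\prec\delta$ on all of $N^*H_x\setminus0$. Fix one of its values $x'\in X_*$. On every patch, (14) and (5) give
$$\|g-g'(\cdot,x')\|_{C^2}\prec\delta.\tag{16}$$

**Step 4: the weights match.** Let $m'$ be the density of $K'_{x'}$ in the chart. Fix $z_0$ in the patch and a unit vector $a\in\mathbb R^k$. Evaluate $B$ and $\partial_zg'$ at $(z_0,x')$. Choose a unit vector $\nu\perp Ba$, and use (11) with
$$T=(a,\partial_zg'\,a).$$

Put $y'=(z_0,g'(z_0,x'))$. At the covector $(-(\partial_zg')^T\nu,\nu)$, the tangent space of $\Sigma'_{y'}$ is spanned by $N^*_{y'}H'_{x'}$ and $(B^T\nu,0)$. The vector $T$ annihilates both. The range of $\partial_\zeta\Pi$ lies in this tangent space, so at this point $\partial_\zeta q_0=T$. In particular, $\partial_\mu q_0=a$.

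By Lemma 3, $\gamma_1\prec\delta$ for $K_x$, while $\gamma_1=0$ for $K'_{x'}$. Subtracting and using (16) gives
$$a\cdot\nabla\log(m/m')(z_0)\prec\delta.$$
The bound is uniform in $a$ and $z_0$. Hence $\log(m/m')$ has oscillation $\prec\delta$ on each patch.

**Step 5: a transport plan.** By (16), the nearest-point projection $\mathcal P:H_x\to H'_{x'}$ is defined and moves points by $\prec\delta$. By (5), its derivative in each patch differs from the identity by $\prec\delta$.

Thus $\mathcal P$ is a local diffeomorphism and is injective on each patch. Two points with the same image are close enough to lie in a common patch, so $\mathcal P$ is injective. Its image is open and closed, so it is onto.

Write the pullback of $K'_{x'}$ under $\mathcal P$ as $fK_x$. In a patch,
$$f=\frac{(m'\circ\mathcal P)\,|\det D\mathcal P|}{m},\qquad\text{so}\qquad f-\frac{m'}m\prec\delta.$$
By Step 4 and connectedness, $\log f$ has oscillation $\prec\delta$ on $H_x$. Hence the total variation distance between $\mathcal P_*\bar K_x$ and $\bar K'_{x'}$ is $\prec\delta$.

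Transporting first by $\mathcal P$ and then moving the remaining mass gives $\operatorname{EMD}(\bar K_x,\bar K'_{x'})\prec\delta$. This proves (2).

For (3), with $\delta>0$ small, choose a dyadic $\Lambda$ comparable to $\delta^{-\varepsilon/A}$ and take $J\ge A/\varepsilon$. If $\delta=0$, let $\Lambda\to\infty$. For $\delta$ bounded away from zero the estimate is trivial.

Finally, the residual entered the proof only through (10). Since $\|\psi_\zeta\|_{H^l}\le C\Lambda^l$, the same argument applies to the $H^{-l}$ norm. ∎

### A.5 Proof of Theorem 2

**Part 1.** Averaging moves mass by at most $\Delta y$. Therefore
$$\operatorname{struc}[Lu-L_\theta\tilde u_\theta]\le\operatorname{struc}[r_\theta]+\operatorname{struc}[\eta]+C\Delta y,$$
and Theorem 1 gives the first assertion.

For the noise bound we use a standard spectral argument. Let $e_j$, $j\ge1$, be the nonconstant orthonormal Laplace eigenfunctions of $Y$. By Weyl's law, their eigenvalues satisfy $\mu_j\ge cj^{2/d_y}$. By Cauchy–Schwarz,
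$$\operatorname{struc}[\eta]^2\le C\sum_j\mu_j^{-1}\langle\eta,e_j\rangle^2.$$
The covariance assumption gives $\mathbb E\langle\eta,e_j\rangle^2\le C\sigma^2\Delta y^{d_y}$ and $\mathbb E\|\eta\|_2^2\le C\sigma^2$. Use the first bound for $j\le\Delta y^{-d_y}$ and the second for the remaining terms. Since $d_y>2$, the result is $\mathbb E\operatorname{struc}[\eta]^2\le C\sigma^2\Delta y^2$.

**Part 2.** The pair $(\hat\theta,u)$ has residual $\eta$, so the minimum is at most $\operatorname{struc}[\eta]$. Apply Part 1 and Jensen's inequality to the concave function $\mathcal E$.

**Part 3.** Put $h=\tilde u_{\hat\theta}-u$. Comparing the objective at $\tilde u_{\hat\theta}$ and at $u$ gives
$$\|RLh\|_2^2\le2\langle L^*\eta,h\rangle+\Phi(u),\qquad L^*\eta(x)=\int\eta\,dK_x.$$
Each cell has $K_x$-mass at most $C\Delta y^k$, and $k\ge n-1\ge2$. Hence
$$\mathbb E|L^*\eta(x)|^2\le\sigma^2\sum_{\text{cells}}K_x(\text{cell})^2\le C\sigma^2\Delta y^2.$$
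Since $h$ is bounded in $L^2$, we get $\mathbb E\|RLh\|_2^2\le C\sigma\Delta y+\Phi(u)$. Also,
$$\operatorname{struc}[r_{\theta^*}]\le\operatorname{struc}[r_{\hat\theta}]\le\operatorname{struc}[\eta]+C\|RLh\|_2.$$
Part 1 and Jensen's inequality give the claim.

**Part 4.** Minimality gives $\|Lu-L_{\theta^*}v^*\|_{H^{-l}}\le2\sigma\|\dot W\|_{H^{-l}}$. For $l>d_y/2$, the last norm has finite expectation by Weyl's law. Apply the $H^{-l}$ form of (3). ∎

## Appendix B Line Integral Operators

**Local form.** Suppose that $H_x$ is locally the graph $z_\perp=g(z,x)$. The submersion condition says that $\partial_xg$ has rank $n-1$. A unit vector $e$ in its kernel is tangent to the path. The map in (R1) is
$$(z,x,\nu)\mapsto\big(z,\ g(z,x),\ -\partial_zg(z,x)^T\nu,\ \nu\big).$$
A vector in the kernel of its differential has $\dot z=0$, $\dot\nu=0$ and $\dot x$ parallel to $e$. The map is therefore an immersion exactly when
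$$B^T\nu\ne0\quad\text{for all }\nu\ne0,\qquad B=(e\cdot\partial_x)\partial_zg.$$
Compactness gives the uniform bound (15). Injectivity of $B^T$ also gives $k\ge n-1$, that is, $d_y\ge2n-2$.

**Examples.** For the X-ray transform, enclose $X_2$ in an open ball $D$. Take $S=S^{n-1}$ and $Y=\partial D\times S^{n-1}$. Let $\Gamma(x,\omega)$ record the entry point and direction of the line through $x$ with direction $\omega$.

Lines transverse to the hyperplanes $x_n=\text{const}$ can be written as $\{(z_\perp+tz,t):t\in\mathbb R\}$. In these coordinates,
$$g(z,x)=(x_1,\dots,x_{n-1})-x_nz.$$
The conormal covectors are $(x_n\nu,\nu)$. Such a covector determines $x_n$ smoothly, and the line then determines $x$. This proves (R1), and (R2) is clear. The same calculation applies to unoriented lines in the plane.

Regularity does not involve $w$, so all smooth attenuations and positive detector gains are allowed. It also persists under $C^2$-small smooth perturbations of this $\Gamma$. Indeed, (R1) is an open condition, and $x\cdot\omega$ remains strictly monotone along paths. The geodesic transform of a simple metric on $\overline D$ is regular as well, since its geodesics are not closed and have no conjugate points [18].

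## References

1. M. A. Puthawala, C. D. Hauck and S. J. Osher. Diagnosing forward operator error using optimal transport. arXiv:1810.12993.
2. G. H. Golub, P. C. Hansen and D. P. O'Leary. Tikhonov regularization and total least squares. *SIAM J. Matrix Anal. Appl.* 21, 1999.
3. M. C. Kennedy and A. O'Hagan. Bayesian calibration of computer models. *J. R. Stat. Soc. B* 63, 2001.
4. B. Engquist and B. D. Froese. Application of the Wasserstein metric to seismic signals. arXiv:1311.4581.
5. E. Lager, G. Mordant and A. Moscovich. Quantifying the noise sensitivity of the Wasserstein metric for images. arXiv:2510.01015.
6. V. Armegioiu, M. Goldman, F. Grotto and D. Trevisan. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.
7. F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.* 4, 1938.
8. V. Guillemin and S. Sternberg. Some problems in integral geometry and some related problems in micro-local analysis. *Amer. J. Math.* 101, 1979.
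9. F. Natterer. Determination of tissue attenuation in emission tomography of optically dense media. *Inverse Problems* 9, 1993.
10. S. Basu and Y. Bresler. Uniqueness of tomography with unknown view angles. *IEEE Trans. Image Process.* 9, 2000.
11. P. Stefanov. The identification problem for the attenuated X-ray transform. arXiv:1105.1489.
12. S. Holman and P. Richardson. Simultaneous recovery of attenuation and source density in SPECT. arXiv:2206.10208.
13. B. Frigyik, P. Stefanov and G. Uhlmann. The X-ray transform for a generic family of curves and weights. arXiv:math/0702065.
14. M. Lassas, T. Saksala and H. Zhou. Reconstruction of a compact manifold from the scattering data of internal sources. arXiv:1708.07573.
15. T. Helin, M. Lassas and L. Oksanen. An inverse problem for the wave equation with one measurement and the pseudorandom noise. arXiv:1011.2527.
16. T. Helin, M. Lassas, L. Oksanen and T. Saksala. Correlation based passive imaging with a white noise source. *J. Math. Pures Appl.* 116, 2018.
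17. G. S. Alberti, D. Poletti, S. Sanna and M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.
18. M. Mazzucchelli, M. Salo and L. Tzou. A general support theorem for analytic double fibration transforms. arXiv:2306.05906.
19. N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems* 17, 2001.
20. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
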